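# The exact risk of scalable MADD and the optimal number of representatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor classifiers based on the Mean Absolute Difference of Distances (MADD) work well in high dimensions. A recent scalable version computes MADD from $k$ representative observations chosen by a determinantal point process (DPP). How large $k$ must be, and how much the method of selection matters, have remained unknown. We find the exact limiting misclassification probability with random representatives when the dimension $d$, the sample size $n$ and $k$ grow at polynomial rates. For two classes whose means are $\Delta$ apart and $n\gg d$, the full MADD classifier is consistent exactly when $\Delta\gg(d/\log n)^{1/8}$, and random representatives reproduce its risk for all $\Delta$ exactly when $k\gg d$. For Gaussian classes and $k\ll d/\log d$, the DPP sample is asymptotically indistinguishable from a simple random sample. We then construct a selection rule with which the same classifier attains the minimax separation rate. It needs only $k\gg d/\Delta^4$, roughly the square root of the number needed by random selection. No rule can improve this order when $\Delta^2\ge\log n$.

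## 1 Introduction

A nearest neighbor (NN) classifier gives a test observation the label of its closest training observation. In high dimensions, Euclidean distances concentrate and hubs appear, which can make this rule useless (Hall et al., 2005; Radovanović et al., 2010). Pal et al. (2016) therefore compared two points through their distances to other observations. For a set $\mathfrak X^*$ of $k$ *representatives* from the training sample $\mathfrak X=\{X_1,\dots,X_n\}\subset\mathbb R^d$, let

$$
\rho_{\rm sc}(u,v)=\frac1{|\mathfrak X^*\setminus\{u,v\}|}\sum_{z\in\mathfrak X^*\setminus\{u,v\}}\big|\,\|u-z\|-\|v-z\|\,\big|. \tag{1}
$$

The choice $\mathfrak X^*=\mathfrak X$ gives their dissimilarity MADD and the NN-MADD classifier, whose cost is quadratic in $n$. Ghosh, Saha and Sarkar (2026) introduced the scalable classifier NN-MADD$_{\rm sc}$, which searches all $n$ training observations using (1) with a small $k$. They draw the representatives of each class from a $k$-DPP (Kulesza and Taskar, 2012) and recommend $k\asymp\sqrt d\log n$.

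The available theory concerns well separated classes. Pal et al. (2016) and Roy et al. (2022) prove perfect classification when the squared distance between the means, or the difference between the traces of the covariance matrices, is of order $d$. Ghosh et al. (2026) prove that the scalable and full classifiers agree if the approximation error is smaller than the margin, and leave the required rates open. With such strong signals, two representatives per class suffice, so these results cannot determine $k$. They also do not explain why MADD improves on the Euclidean distance in a pure location problem, where Ghosh et al. report error rates of 5.7% and 14.9%, respectively.

We study the weaker signals at which these questions are decided. Our first result is an exact formula for the limiting risk. It allows several classes, mixtures, differences in location and scale, and anisotropic, non-Gaussian noise. Our second result compares the DPP with simple random sampling without replacement (SRSWOR). Our third result determines what the best choice of representatives can achieve. Table 1 summarizes the consequences in the simplest case. In particular, a well chosen subset succeeds at signals polynomially weaker than those the whole training sample requires.

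**Table 1.** Conditions for the misclassification probability to tend to zero for the classes $N_d(\pm\mu,I)$. Here $\Delta=2\|\mu\|$, $\log n\le\Delta^2\ll\sqrt d$, and $k,n$ grow polynomially in $d$.

| Representatives | Necessary and sufficient condition |
|---|---|
| All $n$ observations | $\Delta^4\gg d/\sqrt{\min(n,d)\log n}$ |
| SRSWOR, or DPP with $k\ll d/\log d$ | $\Delta^4\gg d/\sqrt{\min(k,d)\log n}$ |
| Best choice of $k\ll n$ observations | $\Delta^4\gg d/k$ |

Some related questions have been studied in other settings. Chen (2026) derives the class probabilities of the Euclidean nearest neighbor for Gaussian data with $d\asymp\log n$. DPPs can improve on independent sampling for coresets (Tremblay et al., 2019; Bardenet et al., 2024), while many stationary DPPs become close to Poisson processes in high dimensions (Baccelli and O'Reilly, 2018). Our second result is a finite-sample counterpart of the latter phenomenon. The minimax separation rate used as our benchmark is known (see Ndaoud, 2022).

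Section 2 treats random representatives, Section 3 treats DPP sampling, and Section 4 gives the optimal selection rule. Section 5 concludes, and the appendices contain the technical lemmas.

## 2 Theoretical Behavior with Random Representatives

All limits are taken as $d\to\infty$. We write $G$ for a standard normal variable, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. We write $Y=\tilde O(y)$ if $(\mathbb E|Y|^p)^{1/p}\le d^{o(1)}y$ for every fixed $p$. This implies $|Y|\le d^\zeta y$ w.o.p. for every $\zeta>0$. The test observation is $X_0$, and

$$
S_i=\sqrt2\,\rho_{\rm sc}(X_0,X_i),\qquad R(x)=\frac{\|x\|^2-d}{2\sqrt d},\qquad \varepsilon=\min(k,d)^{-1/4},\qquad \ell=\log(n\varepsilon).
$$

### 2.1 The Limiting Misclassification Probability

There are $J$ populations, and each class consists of one or more of them. All observations are independent. An observation from population $a$ has the form

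$$
X=\mu_a+\sigma_a\xi,\qquad \sigma_a=1+s_a/\sqrt d,
$$

where $J$ and $s_1,\dots,s_J$ are fixed. The training sample has $n_a$ observations from population $a$, of which $k_a$ are chosen as representatives by SRSWOR. Sampling from a whole class is covered by conditioning on the $k_a$. We make three assumptions.

**(A1)** The coordinates of $\xi$ are independent and centered, with uniformly bounded sub-Gaussian norms. Their variances $\gamma_j$ satisfy $\sum_j\gamma_j=d$. If $\nu_j$ is the variance of the square of the $j$-th coordinate, then $\nu=d^{-1}\sum_j\nu_j$ is bounded away from $0$.

**(A2)** $d^{\eta}\le k\le n\le d^{1/\eta}$ for some fixed $\eta>0$, and $n_a/n\to\pi_a>0$.

**(A3)** $\max_{a,b}\|\mu_a-\mu_b\|^2\le\varepsilon\,d^{1/2+o(1)}$.

By rotation invariance, (A1) covers Gaussian noise with any covariance matrix having trace $d$ and bounded eigenvalues. Put $q_a=k_a/k$ and translate the data so that $\sum_aq_a\mu_a=0$. Define

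$$
B=\sum_aq_a\mu_a\mu_a^\top,\qquad t_p=\frac1d\sum_j\gamma_j^p,\qquad \bar\gamma=\frac{\sum_j\gamma_j\nu_j}{\sum_j\nu_j},\qquad \omega=\frac1d\sum_j(\gamma_j-\bar\gamma)^2\nu_j .
$$

With $\kappa=5\pi/3-2\sqrt3\approx1.772$, the signal and the noise of MADD are

$$
\theta_{ab}=\frac{(\mu_a-\mu_b)^\top B(\mu_a-\mu_b)}d-\frac{2(\bar\gamma-t_2)s_b}{\sqrt d},\qquad 
\tau^2=\frac{4t_4+\omega}d+\frac{4\kappa t_2^2}k .
$$

Note that $t_2,t_4\ge1$ and $\tau\asymp\varepsilon^2$.

**Theorem 1.** *Assume (A1)–(A3), and let $X_0$ come from population $a$. The probability that its $\rho_{\rm sc}$-nearest neighbor comes from population $b$ is $\mathbb E\big[w_b/\sum_cw_c\big]+o(1)$, where*

$$
w_b=\pi_b\exp\Big\{-\frac12\Big(G+\frac{2(s_a-s_b)}{\sqrt\nu}\Big)^2-\sqrt{2\ell}\;\frac{\theta_{ab}}\tau\Big\}.
$$

Summing over the populations outside the class of $a$ gives the misclassification probability. The case $k=n$ is NN-MADD. The proof rests on the following description of the small values of MADD, which is established in Appendix B. Put $K=2\sqrt{\pi t_2}$ and $s_b'=s_b+\|\mu_b\|^2/(2\sqrt d)=s_b+o(1)$.

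**Lemma 1.** *Under the assumptions of Theorem 1, there is a random variable $T$ with the following property. Fix $r$, take any $r$ training observations, relabel them $X_1,\dots,X_r$, and let $b_1,\dots,b_r$ be their populations. On an enlarged probability space there are independent standard normal variables $G_0,\dots,G_r,N_1,\dots,N_r$ such that, with*

$$
A_i=\tfrac{\sqrt\nu}2(G_i-G_0)+s'_{b_i}-s'_a,\qquad S_i^*=A_i^2+\theta_{ab_i}+\tau N_i,
$$

*the following holds w.o.p. If $\max_{i\le r}(KS_i-T)\le\varepsilon^{1.99}$ or $\max_{i\le r}S_i^*\le\varepsilon^{1.99}$, then $\max_{i\le r}|KS_i-T-S_i^*|\le\varepsilon^{2.4}$.*

*Proof of Theorem 1.* We use the method of factorial moments. Let $x>0$ solve $n\sqrt{\pi\tau/x}\,\bar\Phi(x)=1$. Since $n\sqrt\tau\asymp n\varepsilon\ge n^{3/4}$, we have $x\sim\sqrt{2\ell}\to\infty$. Put $\theta_*=\min_b\theta_{ab}$, which is $O(d^{-1/2})$. Passing to a subsequence, assume that $\nu$ converges and that $x(\theta_{ab}-\theta_*)/\tau\to\lambda_b\in[0,\infty]$ for each $b$. At least one $\lambda_b$ is zero.

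For fixed $y$, set $t(y)=\theta_*-\tau x+\tau y/x$. Then

$$
\mathbb P\big(S_i^*\le t(y)\mid G_0\big)=\mathbb E\Big[\bar\Phi\Big(x-\frac yx+\frac{\theta_{ab_i}-\theta_*+A_i^2}\tau\Big)\Bigm|G_0\Big].
$$

The ratio $\bar\Phi(x+u/x)/\bar\Phi(x)$ tends to $e^{-u}$, and is at most $Ce^{-u}$ for $u$ bounded below. Let $\varphi$ be the limiting $N(0,\nu/4)$ density. Substituting $A_i=w\sqrt{\tau/x}$ and using $\int e^{-w^2}dw=\sqrt\pi$, we obtain the bounded convergence

$$
n\,\mathbb P\big(S_i^*\le t(y)\mid G_0\big)\to e^{y-\lambda_{b_i}}\varphi\big(\tfrac{\sqrt\nu}2G_0+s_a-s_{b_i}\big). \tag{2}
$$

Put $\Lambda_b=\pi_be^{-\lambda_b}\varphi(\frac{\sqrt\nu}2G_0+s_a-s_b)$. Fix $y_1,\dots,y_J$, and let $\mathcal N$ count the $i\le n$ with $KS_i-T\le t(y_{b_i})$. The $r$-th factorial moment of $\mathcal N$ is a sum of probabilities over $r$-tuples of distinct indices. By exchangeability, these tuples fall into a bounded number of types.

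We have $|t(y)|=o(\varepsilon^{1.99})$ and $\varepsilon^{2.4}=o(\tau/x)$. Lemma 1 therefore sandwiches each probability, up to an error $o(n^{-r})$, between the corresponding probabilities for the $S_i^*$ with $y_b$ replaced by $y_b\pm o(1)$. The $S_i^*$ are independent given $G_0$. Hence (2) shows that the factorial moment converges to $\mathbb E(\sum_b\Lambda_be^{y_b})^r$. Since the $\Lambda_b$ are bounded, the Bonferroni inequalities give

$$
\mathbb P(\mathcal N=0)\to\mathbb E\exp\Big(-\sum_b\Lambda_be^{y_b}\Big).
$$

Thus the $J$ population-wise minima of $S_i$, after a common increasing transformation, converge jointly to $(E_b/\Lambda_b)_{b\le J}$. Here the $E_b$ are standard exponential variables, independent of each other and of $G_0$. The smallest coordinate is almost surely finite and unique, and it is the $b$-th with probability $\mathbb E[\Lambda_b/\sum_c\Lambda_c]$. As $x\sim\sqrt{2\ell}$, this is also the limit of $\mathbb E[w_b/\sum_cw_c]$. ∎

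Lemma 1 explains how MADD works. The term $A_i^2$ restricts the search to observations with almost the same norm as $X_0$, which detects differences in scale. Among these observations, the difference of the means is amplified by the matrix $B$. Using only $k$ representatives adds noise of variance $4\kappa t_2^2/k$.

### 2.2 The Number of Representatives Required

**Corollary 1.** *Assume (A1) and (A2). Consider two classes with $\gamma_j\equiv1$, $s_1=s_2=0$, $n_1=n_2$ and $k_1=k_2$. Uniformly in $\Delta=\|\mu_1-\mu_2\|$, the misclassification probability is*

$$
\mathcal R_k=\frac1{1+e^{\lambda(k)}}+o(1),\qquad \lambda(k)=\Delta^4\sqrt{\frac{\ell}{32\,d\,(1+\kappa d/k)}}. \tag{3}
$$

*Moreover, $\sup_\Delta|\mathcal R_k-\mathcal R_n|\to0$ if and only if $\min(n,d)(1/k-1/n)\to0$.*

*Proof.* Here $\theta_{11}=\theta_{22}=0$, $\theta_{12}=\theta_{21}=\Delta^4/(4d)$ and $\tau^2=4/d+4\kappa/k$. Theorem 1 gives (3) under (A3). For stronger signals both sides of (3) tend to zero, as shown at the end of Appendix B.

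By (3), the supremum tends to zero exactly when $\lambda(k)/\lambda(n)\to1$. We always have $\frac34\log n\le\ell\le\log n$. Also, if $(1+\kappa d/k)/(1+\kappa d/n)$ is bounded, the two values of $\ell$ differ by $O(1)$. So the condition is that this last ratio tends to $1$, which is the stated one. ∎

When $n\gg d$, we therefore need $k\gg d$ to retain the risk of NN-MADD. When $n=O(d)$, we need $k/n\to1$. For $n\ge d$, NN-MADD has the threshold $\Delta\asymp(d/\log n)^{1/8}$, and the choice $k\asymp\sqrt d\log n$ raises it to $d^{3/16}(\log n)^{-1/4}$.

**Remark 1.** Both thresholds are far below that of the Euclidean NN classifier. For $N_d(0,I)$ noise, $\|X_0-X_i\|^2=\|\xi_0-\xi_i\|^2+\tilde O(\Delta+\Delta^2)$. Given $\xi_0$, Lemma 2 in Appendix A puts the first terms within $\tilde O(1)$ of i.i.d. normal variables with variance $(6+o(1))d$. The two class minima of these normal variables differ by order $\sqrt{d/\log n}$. So the Euclidean risk tends to $1/2$ whenever $\Delta\le d^{1/4-\zeta}$ with $\zeta>0$.

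**Remark 2.** Subsampling can also help. Take two equally likely Gaussian classes with equal means and $s_1<s_2$, and suppose that $\bar\gamma-t_2=t_3/t_2-t_2$ is bounded away from zero. If $n\ge d$, Theorem 1 shows that NN-MADD chooses the second class with probability tending to $1$. If $k=o(d/\log d)$, the term in $\theta_{ab}$ disappears, and we obtain the limit of Cover and Hart (1967) for classification by the norm.

## 3 Selection by Determinantal Point Processes

For a class sample $X_1,\dots,X_N$, Ghosh et al. (2026) use the matrix $L$ with entries $\exp\{-\|X_i-X_{i'}\|^2/(2\sigma^2)\}$, where $\sigma$ is the median pairwise distance. The $k$-DPP chooses a set $I$ of $k$ indices with probability proportional to $\det L_I$.

**Theorem 2.** *Let $X_1,\dots,X_N$ be i.i.d. $N_d(\mu,\Sigma)$, where $d\ge2$, $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|_{\rm op}\le C_0$. Let $d_{\rm TV}$ be the total variation distance, given the data, between the $k$-DPP and SRSWOR of size $k$. For all $2\le k\le N$,*

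$$
\mathbb E\,d_{\rm TV}\le C\sqrt{\frac{k\log d}d},
$$

*where $C$ depends only on $C_0$.*

*Proof.* We may assume that $\mu=0$ and that $\delta=\sqrt{k\log d/d}$ is smaller than a suitable constant. If $d/\sigma^2\notin[1/4,1]$, at least half of the squared pairwise distances lie outside $[d,4d]$. By the inequalities of Markov and Bernstein, this has probability at most $Ce^{-cd}$.

For a $k\times d$ matrix $x$ with rows $x_i$, let $L_p(x)$ have entries $\exp\{-p\|x_i-x_{i'}\|^2/(2d)\}$. For any $c'>0$, $d_{\rm TV}$ is at most the average of $|\det L_I/c'-1|$ over all $I$. It therefore suffices to find constants $c_p>0$ such that

$$
\mathbb E\sup_{1/4\le p\le1}\big|\det L_p(x)/c_p-1\big|\le C\delta \tag{4}
$$

when the rows of $x$ are i.i.d. $N_d(0,\Sigma)$.

Let $\mathcal G=\{\|xx^\top/d-I\|_{\rm op}\le1/2\}$. Bernstein's inequality and a net of $9^k$ unit vectors give $\mathbb P(\mathcal G^c)\le2e^{-cd}$. Write $L_p=DED$, where $D=\operatorname{diag}(e^{-p\|x_i\|^2/(2d)})$ and $E$ is the entrywise exponential of $pxx^\top/d$. By the Schur product theorem, $E\succeq pxx^\top/d$. Hence $L_p\succeq c_0I$ on $\mathcal G$, with $c_0=e^{-3/2}/8$.

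Let $\phi$ equal the logarithm on $[c_0,\infty)$ and its tangent line at $c_0$ elsewhere. Put $F_p=\operatorname{tr}\phi(L_p)$, so that $F_p=\log\det L_p$ on $\mathcal G$. If $M$ is the entrywise product of $\phi'(L_p)$ and $L_p$, then

$$
\nabla_xF_p=-\frac{2p}d\big(\operatorname{diag}(M\mathbf 1)-M\big)x .
$$

The row sums of $M$ are the diagonal entries of $\phi'(L_p)L_p$, so they lie in $[0,1]$. Also, $\|M\|_F\le\|\phi'(L_p)\|_F\le\sqrt k/c_0$. Thus $F_p$ is $C\sqrt{k/d}$-Lipschitz on the convex set $\{\|x\|_{\rm op}\le2\sqrt d\}$, which contains $\mathcal G$.

Let $\tilde F_p$ be the composition of $F_p$ with the projection onto this set. It has the same Lipschitz constant everywhere. The entries of $\partial_pL_p$ are bounded, so $|\partial_p\tilde F_p|\le Ck^{3/2}$. Put $Y=\sup_p|\tilde F_p-\mathbb E\tilde F_p|$. Gaussian concentration and a union bound over a grid of mesh $d^{-2}$ give $\mathbb P(Y>C\delta+u)\le e^{-cu^2d/k}$. Hence $\mathbb E(e^Y-1)\le C\delta$.

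Take $c_p=\exp(\mathbb E\tilde F_p)$, which is at least $e^{-Ck}$. On $\mathcal G$, the supremum in (4) is at most $e^Y-1$. Off $\mathcal G$, it is at most $e^{Ck}$, because $\det L_p\le1$. Since $e^{Ck}\mathbb P(\mathcal G^c)\le C\delta$, (4) follows. ∎

For Gaussian classes and $k=o(d/\log d)$, replacing SRSWOR by the DPP in each class thus changes the risk by $o(1)$. Theorem 1 and formula (3) then hold for DPP representatives. This covers the recommended size $k\asymp\sqrt d\log n$.

## 4 Optimal Selection of Representatives

Let the classes be $N_d(y\mu,I)$, $y=\pm1$, with equal priors and $n/2$ training observations each. The vector $\mu$ is unknown, and $\Delta=2\|\mu\|$. We keep the classifier unchanged and alter only $\mathfrak X^*$.

The idea is to create hubs on purpose. If all representatives have unusually small inner products with a training observation, that observation becomes close in MADD to every test observation of similar norm. Prescribing the signs of these inner products makes it slightly closer to test observations of its own class.

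**Algorithm 1: Selection Using Anchors**

*Input:* the training sample, an even number $k$, and an integer $H\ge1$. *Output:* $\mathfrak X^*$.

1. Split half of each class into $2H+1$ blocks of nearly equal size, indexed by $g=-H,\dots,H$. Call the remaining observations *candidates*.
2. In block $g$ of each class, find the first observation $x$ with $g/2\le R(x)\le g/2+k^{-1/2}$. This is the *anchor* of that class at level $g$.
3. Call a candidate $z$ with label $y$ *eligible* if $0\le yy'\langle z,x\rangle\le\sqrt d/4$ for every anchor $x$, where $y'$ is the label of $x$.
4. Return the first $k/2$ eligible candidates of each class. If any step fails, return an arbitrary set of size $k$.

The algorithm takes $O(Hnd)$ operations.

**Theorem 3.** *Assume (A2), $\Delta\to\infty$ and $\Delta^2=o(\sqrt d)$.*

*(a) For every $H$ there is $c_H>0$ such that, if $k\le c_Hn$ and $k\Delta^4/d\to\infty$, then NN-MADD$_{\rm sc}$ with Algorithm 1 has misclassification probability at most $2\bar\Phi(H/\sqrt2)+o(1)$. If also $k=o(n)$, the probability tends to $0$ when $H\to\infty$ slowly enough.*

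*(b) If $\varrho=k\Delta^2(\Delta^2+\log n)/d$ is bounded, then every rule for choosing $k$ representatives from the training sample, even one that knows $\mu$, gives misclassification probability at least $\bar\Phi(2\sqrt\varrho)-o(1)$.*

*Proof.* (a) For a training observation $v$ and a representative $z$, put

$$
f=\sqrt2\,\big|\|X_0-z\|-\|v-z\|\big|,\qquad W=R(v)-R(X_0)+\frac{\langle X_0-v,z\rangle}{\sqrt d}.
$$

The formula for a difference of squares gives

$$
|W|=f\cdot\frac{\|X_0-z\|+\|v-z\|}{2\sqrt{2d}}. \tag{5}
$$

Let $\beta=\|\mu\|^2/\sqrt d$. Then $\beta\to0$, while $k^{-1/2}$ and $\|\mu\|/\sqrt d$ are $o(\beta)$. Since $R(X_0)$ is asymptotically $N(0,1/2)$, it suffices to show that errors with $|R(X_0)|\le H/2$ have probability $o(1)$. Extend the blocks and the candidate lists to infinite i.i.d. sequences. We will see that the extensions are used with probability $o(1)$.

*The anchors.* For an observation $X$ with label $y$, write $\langle X,\mu\rangle=y\|\mu\|(\|\mu\|+N)$. Then $N$ is standard normal, and $\|X\|^2$ is the sum of $(\|\mu\|+N)^2$ and an independent $\chi^2_{d-1}$ variable. The density of $R(X)$ given $N$ is bounded, and its unconditional density converges uniformly to the $N(0,1/2)$ density.

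So each interval in Step 2 has probability of order $k^{-1/2}$, and all anchors lie in the original sample with probability tending to $1$. Also, the density of $N$ for an anchor is at most a constant times the normal density. The component of an anchor orthogonal to $\mu$ remains rotation invariant. Let $x_0=X_0$, and let $x_1,\dots,x_{4H+2}$ be the anchors, with labels $y_l$. These vectors are independent, and it follows that

$$
\frac{\langle x_l,\mu\rangle}{\sqrt d}=y_l\beta+o_P(\beta),\qquad \frac{\langle x_l,x_{l'}\rangle}d=\mathbf 1\{l=l'\}+O_P(d^{-1/2}). \tag{6}
$$

Condition on the $x_l$. For a candidate $z$ with label $y$, the variables $\eta_l=y\langle x_l,z\rangle/\sqrt d$ are jointly normal, with means and covariances given by (6). Eligibility means that $0\le y_l\eta_l\le1/4$ for all $l\ge1$. Its probability tends to $p_H=(\Phi(1/4)-1/2)^{4H+2}$. With $c_H=p_H/4$, there are enough eligible candidates with probability tending to $1$. The representatives of each class are i.i.d. from the law conditioned on eligibility.

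*At each level, the anchor with the correct label is closer.* For a candidate $z$, the conditional second moment of $\|x_l-z\|-\sqrt{2d}$ is $O_P(1)$. This remains true given eligibility. For $v=x_l$, the conditional means of $f^2$ and of $|f-|W||$ are therefore $O_P(1)$ and $O_P(d^{-1/2})$, by (5).

Let $x_l$ have level $g$, and put $\alpha=g/2-R(X_0)$. Then $W=\alpha+y(\eta_0-\eta_l)+O(k^{-1/2})$. The mean of $|\alpha+y(\eta_0-\eta_l)|$ given eligibility is a smooth function of the mean vector and covariance matrix of the $\eta_l$, uniformly for bounded $\alpha$. At a cost of $o_P(\beta)$, we may thus take the $\eta_l$ to be independent $N(y_l\beta,1)$ variables. Chebyshev's inequality now gives

$$
\sqrt2\,\rho_{\rm sc}(X_0,x_l)=\mathbb E_Y F(Y-y_0y_l\beta)+o_P(\beta), \tag{7}
$$

where $Y$ is $N(\beta,1)$ conditioned on $[0,1/4]$, and

$$
F(u)=\tfrac12\big\{\mathbb E_G|\alpha+u+G|+\mathbb E_G|\alpha-u+G|\big\}.
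$$

The function $F$ is even. Since $|\alpha|\le H$, we have $F''\ge c>0$ on $[-1,1]$. Hence $F(Y+\beta)-F(Y-\beta)\ge2c\beta Y$. By (7), with probability tending to $1$, the anchor with label $y_0$ beats the other anchor at every level.

Some level has $|\alpha|\le1/4$. As $F(u)\le\sqrt{1+\alpha^2+u^2}$, the value of (7) at this level is at most $\sqrt{9/8}+o_P(1)$, and $\sqrt{9/8}<1.07$.

*All other observations are farther away.* W.o.p., all inner products between distinct observations are at most $d^{0.6}$ in absolute value, and all squared norms are within $d^{0.6}$ of $d$. On this event, $f=|W|+o(1)$ uniformly. Let $v$ be a training observation other than an anchor, and let $w$ be the component of $X_0-v$ orthogonal to all anchors. On the same event, $\|w\|^2=(2+o(1))d$.

Condition on $X_0$, the blocks and $v$. Consider the first $k/2-1$ eligible candidates other than $v$ in each class. They are independent, and all are representatives. For each of them, $\langle w,z\rangle$ is normal with variance $\|w\|^2$. It is independent of the projection of $z$ on the span of the anchors, which determines both eligibility and the rest of $W$. Hence $|W|$ stochastically dominates $|G|\,\|w\|/\sqrt d$, whose mean tends to $2/\sqrt\pi>1.12$.

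So the average of these values of $|W|$ is below $1.1$ with probability at most $e^{-ck}$. By a union bound over $v$, the nearest neighbor is an anchor with probability tending to $1$. It then has the correct label. The last claim in (a) follows by a diagonal argument.

(b) Condition on the training sample and the representatives. Let $Z$ be the matrix whose rows are the representatives, and let $P$ project onto their span. The classifier sees $X_0$ only through $PX_0$ and $\|(I-P)X_0\|$. These are independent in each class, and the second has the same law in both classes. So the conditional risk is at least $\bar\Phi(\|P\mu\|)$.

The smallest singular value of a $k\times(d-1)$ standard Gaussian matrix is below $\sqrt{d-1}-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Apply this to the components orthogonal to $\mu$ of each of the at most $n^k$ possible sets. Since $k\log n=o(d)$, with probability tending to $1$ we have $ZZ^\top\succeq(d/2)I$ for all of them. With probability tending to $1$, we also have $\max_i|\langle X_i,\mu\rangle|\le\|\mu\|(\|\mu\|+2\sqrt{\log n})$. Then $\|P\mu\|^2\le2\|Z\mu\|^2/d\le4\varrho$. ∎

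**Remark 3.** No classifier is consistent uniformly over the direction of $\mu$ unless $\Delta\to\infty$ and $n\Delta^4/d\to\infty$ (cf. Ndaoud, 2022). Indeed, for a uniformly distributed direction, the Bayes rule is the sign of $\langle X_0,\sum_iy_iX_i\rangle$, whose risk otherwise does not tend to zero. Theorem 3(a) therefore attains the minimax separation rate. For example, take $n=d^2$ and $\Delta=d^{1/7}$. Random selection needs $k\gg d^{6/7}/\log d$, whereas Algorithm 1 needs $k\gg d^{3/7}$. With $\Delta=d^{1/9}$, the full NN-MADD classifier has limiting risk $1/2$, while Algorithm 1 succeeds with $k\gg d^{5/9}$.

## 5 Concluding Remarks

We have found the limiting risk of MADD for every polynomial number of random representatives, and the order of the smallest number that can succeed in the Gaussian location problem. At the recommended sample sizes, the diversity of a DPP has no asymptotic effect. A selection that uses the labels changes the exponent of the threshold.

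Some limitations remain. Theorem 1 needs independent coordinates in some orthonormal basis. Theorem 2 concerns the exact $k$-DPP, and does not cover the deterministic variant that Ghosh et al. (2026) use in cross-validation. Algorithm 1 assumes that the midpoint of the classes and the noise level are known, and its constant $c_H$ is very small. It shows what selection can achieve, but we have not studied it numerically. A practical rule with the same guarantee for general mixtures would be of interest.

## Appendices

Bounds of the form $\tilde O$ are preserved by products and conditional expectations. By the Marcinkiewicz–Zygmund inequality, an average of $k$ conditionally independent, centered $\tilde O(y)$ variables is $\tilde O(y/\sqrt k)$. By Markov's inequality, the conditional moments of an $\tilde O(y)$ variable obey bounds of the same form w.o.p. We use this when applying Lemmas 2 and 3 conditionally. The exceptional events contribute negligibly, since all moments involved grow at most polynomially.

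## A Two Gaussian Approximations

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent, centered vectors of fixed dimension $r$, with $N\le d^{C}$ and $\|Y_j\|=\tilde O(y)$ uniformly in $j$. On an enlarged space there is a centered Gaussian vector $\Gamma$, with the same covariance as $\sum_jY_j$, such that $\|\sum_jY_j-\Gamma\|=\tilde O(y)$.*

*Proof.* The theorem of Zaitsev (1987), combined with Strassen's coupling theorem, states the following. If $\|Y_j\|\le b$ almost surely, then for each $u>0$ there is a coupling with

$$
\mathbb P\Big(\Big\|\sum_jY_j-\Gamma\Big\|>u\Big)\le C_r\exp\{-u/(C_rb)\}.
$$

Take $y=1$. We can choose $b=d^{o(1)}$ so that every moment of $Y_j\mathbf 1\{\|Y_j\|>b\}$ is $O(d^{-D})$ for all $D$. Truncating and recentering then change the sum and its covariance negligibly. Apply the theorem with $u=b\log^2d$. ∎

For the mean of an absolute value, Lemma 2 would give an error of order $d^{-1/2}$, which can be as large as the signal. We need a finer bound.

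**Lemma 3.** *Assume (A1). Let $w\in\mathbb R^d$ be nonrandom, with $\|w\|=\tilde O(1)$ and $\sum_jw_j^4=\tilde O(1/d)$. Suppose that $V=\sum_j\gamma_jw_j^2\asymp1$. Then*

$$
\mathbb E|x+\langle w,\xi\rangle|=\mathbb E|x+\sqrt VG|+\tilde O\big(|x|d^{-1/2}+d^{-3/4}\big).
$$

*Proof.* Let $\chi$ be the characteristic function of $\langle w,\xi\rangle$. The left side equals

$$
\frac2\pi\int_0^\infty\big\{1-\operatorname{Re}\big(e^{iux}\chi(u)\big)\big\}u^{-2}\,du .
$$

We compare this with the corresponding Gaussian integral. Let $b$ be the sum of the third absolute moments of the summands of $\langle w,\xi\rangle$. By the Cauchy–Schwarz inequality, $b=\tilde O(d^{-1/2})$. Put $u_*=V/(4b)$.

For $u\le\log d$, we have $u\max_j|w_j|\to0$. Taylor expansion gives

$$
\log\chi(u)=-Vu^2/2-i\kappa_3u^3/6+O\Big(u^4\sum_jw_j^4\Big),\qquad|\kappa_3|\le b .
$$

Since $|\cos(ux-\delta)-\cos(ux)|\le|ux\delta|+\delta^2$, this range contributes an error $\tilde O(|x|d^{-1/2}+d^{-1})$.

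For $|u|\le u_*$, the standard bound $|\chi(u)|\le e^{-Vu^2/3}$ holds (Petrov, 1975, Chapter V). So the range $[\log d,u_*]$ is negligible, as is the Gaussian tail.

For the remaining range we use an argument of Wiener. The function $|\chi|^2$ is a nonnegative characteristic function, and $(1-|u|/u_*)_+$ has a nonnegative Fourier transform. Hence, for every $u_0$,

$$
\int_{|u|\le u_*/2}|\chi(u_0+u)|^2du\le2\int\Big(1-\frac{|u|}{u_*}\Big)_+|\chi(u_0+u)|^2du\le2\int_{-u_*}^{u_*}|\chi(u)|^2du\le C .
$$

Applying the Cauchy–Schwarz inequality on each interval $[ju_*,(j+1)u_*]$ gives $\int_{u_*}^\infty|\chi(u)|u^{-2}du\le Cu_*^{-3/2}=\tilde O(d^{-3/4})$. ∎

## B Expansion of MADD

We assume (A1), (A2) and $\max_a\|\mu_a\|^2=\tilde O(\sqrt d)$. Then $R(X)=\tilde O(1)$, and inner products of distinct observations are $\tilde O(\sqrt d)$. Let $f_i$ and $W_i$ be the quantities in (5) for $v=X_i$. Since $|\sqrt{1+u}-1-u/2|\le u^2/2$ for $u\ge-1$, identity (5) gives

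$$
f_i=|W_i|\Big(1-\frac{D_i}{4\sqrt d}\Big)+\tilde O(d^{-1}),\qquad D_i=R(X_0)+R(X_i)+2R(z)-\frac{\langle X_0+X_i,z\rangle}{\sqrt d}. \tag{8}
$$

Put $\Sigma=\operatorname{diag}(\gamma_j)$, $\alpha_i=R(X_i)-R(X_0)$ and $h(x)=\mathbb E|x+\sqrt{2t_2}\,G|$. Let $\mathbb E_c$ denote expectation over an independent $z=\mu_c+\sigma_c\xi$. Under $\mathbb E_c$, the variable $W_i$ has mean and variance

$$
x_{ic}=\alpha_i+\frac{\langle X_0-X_i,\mu_c\rangle}{\sqrt d},\qquad V_{ic}=\frac{\sigma_c^2}d(X_0-X_i)^\top\Sigma(X_0-X_i)=2t_2+\tilde O(d^{-1/2}).
$$

Lemma 3 applies conditionally with $w=\sigma_c(X_0-X_i)/\sqrt d$. Given $X_0$ and $X_i$, the summands of $S_i$ are independent. Therefore

$$
S_i=\sum_cq_ch(x_{ic})+\tilde O(\varepsilon^2). \tag{9}
$$

*Proof of Lemma 1.* By (A3), $\|\mu_c\|^2/\sqrt d=\tilde O(\varepsilon)$ and $\|\mu_c\|/\sqrt d=\tilde O(\varepsilon^{3/2})$. Let $\xi_i=(\xi_{ij})$ be the noise vector of $X_i$, and let $\mathcal F$ be generated by $\xi_0,\dots,\xi_r$. Define

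$$
U_i=\frac{\|\xi_i\|^2-d}{2\sqrt d},\qquad Q_i=\frac1{\sqrt d}\sum_j(\gamma_j-\bar\gamma)(\xi_{ij}^2-\gamma_j),\qquad C_i=\frac1{\sqrt d}\sum_j\gamma_j\xi_{0j}\xi_{ij}.
$$

With $b_0=a$, we have

$$
R(X_i)=s'_{b_i}+U_i+\tilde O(\varepsilon^{3/2}),\qquad \frac{\xi_i^\top\Sigma\xi_i}d=t_2+\frac{2\bar\gamma U_i+Q_i}{\sqrt d}. \tag{10}
$$

Put $\bar\varepsilon=\varepsilon^{0.99}$ and $\mathcal E=\{\max_{i\le r}|\alpha_i|\le\bar\varepsilon\}\in\mathcal F$. In Steps 1 and 2, the bounds refer to remainders multiplied by the indicator of $\mathcal E$. Deleting $X_1,\dots,X_r$ from the representatives changes the averages below by $\tilde O(1/k)$. We may thus treat the representatives as independent of $\mathcal F$.

*Step 1: the conditional mean.* Taylor expansion gives

$$
K\,\mathbb E|x+\sqrt VG|=Kh(0)+x^2+V-2t_2+O\big(x^4+(V-2t_2)^2\big).
$$

Since $x_{ic}=\tilde O(\bar\varepsilon)$, Lemma 3 yields

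$$
K\,\mathbb E_c|W_i|=Kh(0)+x_{ic}^2+V_{ic}-2t_2+\tilde O(\bar\varepsilon^3).
$$

As $\sum_cq_c\mu_c=0$,

$$
\sum_cq_cx_{ic}^2=\alpha_i^2+\frac{(\mu_a-\mu_{b_i})^\top B(\mu_a-\mu_{b_i})}d+\tilde O(\varepsilon^{5/2}).
$$

By (10),

$$
V_{ic}-2t_2=\frac{2t_2(2s_c+s_a+s_{b_i})+2\bar\gamma(U_0+U_i)+Q_0+Q_i-2C_i}{\sqrt d}+\tilde O(\varepsilon^3),
$$

and here we may substitute $U_i=R(X_0)-s_{b_i}+\tilde O(\bar\varepsilon)$.

To handle the correction in (8), put $g_i=\langle\xi_i,\xi\rangle/\sqrt d$ and $U=(\|\xi\|^2-d)/(2\sqrt d)$. Then

$$
W_i=g_0-g_i+\tilde O(\bar\varepsilon),\qquad D_i=2R(X_0)+2s_c+2U-g_0-g_i+\tilde O(\bar\varepsilon).
$$

Given $\mathcal F$, Lemma 2 couples $(g_0,\dots,g_r,U)$ to a centered Gaussian vector with error $\tilde O(d^{-1/2})$. The conditional covariance of $(g_0,\dots,g_r)$ is $t_2I+\tilde O(d^{-1/2})$. The function $|g_0-g_i|(2U-g_0-g_i)$ is odd, so its Gaussian mean is zero. Hence

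$$
\mathbb E_c\big(|W_i|D_i\big)=2h(0)\{R(X_0)+s_c\}+\tilde O(\bar\varepsilon).
$$

Combining these estimates, we obtain

$$
K\sum_cq_c\mathbb E_cf_i=T_0+\alpha_i^2+\theta_{ab_i}+\frac{Q_i-2C_i}{\sqrt d}+\tilde O(\varepsilon^{5/2}). \tag{11}
$$

Here $T_0$ collects the terms that do not involve $i$. It is a function of $X_0$ alone, and $T_0=Kh(0)+\tilde O(d^{-1/2})$ without restriction to $\mathcal E$.

*Step 2: the fluctuation due to the representatives.* We have $f_i=|g_0-g_i|+\tilde O(\bar\varepsilon)$. Replacing $f_i$ by $|g_0-g_i|$ in the conditionally centered average therefore costs $\tilde O(\bar\varepsilon/\sqrt k)$. Let $\psi(u)=\mathbb E|u+\sqrt{t_2}\,G|$, and write

$$
|g_0-g_i|=\psi(g_0)+Y_i .
$$

Let $T_1$ be the average of $\psi(g_0)$ over all representatives, centered given $\xi_0$. Put $T=T_0+KT_1$. This variable does not depend on the chosen observations, and $T=Kh(0)+\tilde O(\varepsilon^2)$ without restriction to $\mathcal E$.

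If the $g_i$ were i.i.d. $N(0,t_2)$, the $Y_i$ would be independent and centered given $g_0$. Their variance would be

$$
t_2\big\{2-\mathbb E|G_0-G_1||G_0-G_2|\big\}=t_2\Big(2-\frac{2\sqrt3}\pi-\frac13\Big)=\frac{\kappa t_2}\pi .
$$

Here we used $\mathbb E|GG'|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$ for standard normal variables with correlation $\rho=1/2$. By the coupling in Step 1, the true covariance of $(Y_1,\dots,Y_r)$ given $\mathcal F$ is $(\kappa t_2/\pi)I+\tilde O(d^{-1/2})$.

Apply Lemma 2, given $\mathcal F$, to the sum over the representatives. Together with (11), it gives

$$
KS_i-T=\alpha_i^2+\theta_{ab_i}+\frac{Q_i-2C_i}{\sqrt d}+2t_2\sqrt{\frac\kappa k}\,N_i'+\tilde O(\varepsilon^{5/2}), \tag{12}
$$

where the $N_i'$ are independent standard normal variables, independent of $\mathcal F$.

*Step 3: the remaining variables.* The variables $U_0$ and $U_i,Q_i,C_i$, $1\le i\le r$, are pairwise uncorrelated. For $U_i$ and $Q_i$, this follows from the definition of $\bar\gamma$. The variances of $U_i,Q_i,C_i$ are $\nu/4,\omega,t_4$. Together these variables form a sum of $d$ independent, centered vectors of size $\tilde O(d^{-1/2})$.

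Lemma 2 replaces them by independent normal variables with error $\tilde O(d^{-1/2})$. This coupling can be built from $\mathcal F$ and independent auxiliary randomness, so the new variables are independent of the $N_i'$. We obtain $G_i$ and $N_i$ as in the statement, with $\alpha_i=A_i+\tilde O(\varepsilon^{3/2})$ by (10). On $\mathcal E$, (12) becomes $KS_i-T=S_i^*+\tilde O(\varepsilon^{2.49})$.

*Step 4: localization.* It remains to show that either hypothesis of the lemma implies $\mathcal E$, w.o.p. We have $\sum_cq_cx_{ic}=\alpha_i$ and $h(x)\ge h(0)+c\min(x^2,1)$. So (9) and Jensen's inequality give

$$
KS_i-T\ge c\min(\alpha_i^2,1)-\tilde O(\varepsilon^2).
$$

Also, $S_i^*\ge A_i^2-\tilde O(\varepsilon^2)$. Under either hypothesis, w.o.p. $|\alpha_i|\le C\varepsilon^{0.995}\le\bar\varepsilon$ for all $i\le r$. ∎

*Completion of the proof of Corollary 1.* Put $\beta=\Delta^2/\sqrt d$. Passing to subsequences, we may assume that (A3) holds, or that one of the following two cases holds for some small $\zeta>0$. In both cases $\lambda(k)\asymp\beta^2\sqrt\ell/\varepsilon^2\to\infty$, so we must show that $\mathcal R_k\to0$.

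First suppose that $\varepsilon d^\zeta\le\beta\le d^{o(1)}$, so that (9) applies. For $X_i$ in the wrong class, $x_{ic}=\alpha_i\pm\beta/2+\tilde O(\varepsilon)$, with opposite signs for the two values of $c$. Hence w.o.p. all such observations have $S_i\ge h(0)+c\varepsilon^2d^{2\zeta}$.

For $X_i$ in the correct class, $x_{ic}=U_i-U_0+\tilde O(\varepsilon)$. By the Berry–Esseen theorem, $\mathbb P(|U_i-U_0|\le\varepsilon\mid U_0)\ge c\varepsilon$ for $U_0$ in any fixed compact set. Since $n\varepsilon\to\infty$, with probability tending to $1$ some such observation has $S_i\le h(0)+\varepsilon^2d^{\zeta}$. The classification is then correct.

Finally, suppose that $\beta\ge d^\zeta$. Distances within a class are $\sqrt{2d}+\tilde O(1)$, and distances between the classes are $\sqrt{2d+\Delta^2}+\tilde O(1)$. Thus $S_i=\tilde O(1)$ in the correct class, while $S_i\ge c\min(\beta,\Delta)-\tilde O(1)$ in the wrong class. The classification is correct w.o.p. ∎

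## References

Baccelli, F. and O'Reilly, E. (2018). Reach of repulsion for determinantal point processes in high dimensions. *Journal of Applied Probability*, 55. arXiv:1705.03515.

Bardenet, R., Ghosh, S., Simon-Onfroy, H. and Tran, H.-S. (2024). Small coresets via negative dependence: DPPs, linear statistics, and concentration. arXiv:2411.00611.

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Ghosh, A., Saha, A. and Sarkar, S. (2026). A scalable version of MADD for big-data classification. arXiv:2607.08334.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67:427–444.

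Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5:123–286.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50. arXiv:1812.08078.

Pal, A. K., Mondal, P. K. and Ghosh, A. K. (2016). High dimensional nearest neighbor classification based on mean absolute differences of inter-point distances. *Pattern Recognition Letters*, 74:1–8.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11:2487–2531.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *Journal of Machine Learning Research*, 23. arXiv:1902.03295.

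Tremblay, N., Barthelmé, S. and Amblard, P.-O. (2019). Determinantal point processes for coresets. *Journal of Machine Learning Research*, 20. arXiv:1803.08700.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74:535–566.
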